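# Over-fitting in total variation tomography: Why small low-contrast tumors need it, and how much

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose:** Herman, Garduño, Davidi and Censor observed that a reconstruction with low total variation (TV) loses the structures inside the brain unless it fits the noisy data better than the true image does. We prove that this effect occurs for small tumors and find how much over-fitting removes it.

**Methods:** We study TV minimization over images of bounded variation, given finitely many parallel-beam measurements with Gaussian noise whose level σ tends to zero. The phantom has a fixed piecewise constant background with smooth disjoint edges. Away from those edges it has a tumor of fixed, sufficiently small size and of contrast c.

**Results:** The following statements hold with probability tending to one. If the true image meets the data tolerance and c ≤ σ^{4/5}, the reconstruction represents the tumor no better than a blank patch does. This requires only that the number of views grow like some power of 1/σ and that the detector width be at most σ^{1/2}. For finely sampled data and c ≤ σ^{1/2}, lowering the squared tolerance by n ≤ σ^{−1/2} noise variances below the squared residual of the true image puts the threshold between erasure and recovery at min{σ^{4/5}, n^{−2}}, up to a logarithmic factor. For such data, a suitable over-fitted reconstruction recovers the tumor whenever c/σ → ∞. No method detects it reliably otherwise.

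**Conclusions:** In this model, requiring the true image to be compatible with the data costs a polynomial factor in detectable contrast. The high-contrast edges cause the loss, and over-fitting removes it when the data are finely sampled.

## I. Introduction

Constrained optimization in tomography needs an optimization criterion, such as total variation, and a tolerance ε on the data residual. The tolerance is an input of constrained TV minimization [1] and is the stopping rule of superiorization [2]. It is customary to choose it so that the true image just passes the test. This is the idea of the discrepancy principle [3].

An experiment of Herman, Garduño, Davidi and Censor [2, Subsection III D] casts doubt on this custom. Their head phantom had residual 0.91. The output for ε = 0.91 showed neither the large tumor nor the ventricles, and ε = 0.33 gave a far more informative image. They suggested that *over-fitting*, meaning a residual smaller than that of the phantom, is desirable.

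This paper proves a form of that suggestion, for Gaussian noise of level σ → 0, a background with smooth disjoint edges and a small tumor. At the customary tolerance every contrast up to σ^{4/5} is lost, although the data reveal every contrast much larger than σ. For finely sampled data we find, up to a logarithmic factor, how the threshold contrast falls from σ^{4/5} to σ as the tolerance is lowered. A main tool is an error estimate showing that, under a condition on the penalty weight, the large errors along the skull do not spread into the brain.

The earlier work nearest to ours is of four kinds.

- For deterministic noise and under a source condition, the customary tolerance gives the same order of error bound as an optimally chosen penalty [4,5]. For white noise there are global error bounds for TV-based estimators [6,7]. Bounds of these types do not detect the loss studied here.
- For a given penalty weight, TV removes features of small size and contrast [8]. Level sets of reconstructions are analyzed in [9–11], assuming that the norm of the noise is small compared with the weight. Our Lemma 3 is related to those arguments, but their assumption on the noise is not available here.
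- For smoothing splines, fitting to the noise level oversmooths [12], and a nonparametric component may have to be undersmoothed in order to estimate a parametric one [13]. The latter is the closest precedent for our mechanism, with the outline of the skull as the nonparametric component. In anisotropic TV denoising, an edge is known to raise the risk polynomially [14].
- Numerical studies show that a TV reconstruction with a small root-mean-square error can be poor for signal detection [15].

We know of no earlier proof of a polynomial loss of detectable contrast in TV tomography, or of a rate for the over-fitting that avoids it.

Section II gives the model and the results. Section III illustrates them, and Section IV discusses their scope. The proofs are in the Appendix.

## II. Tolerance and Detectable Contrast

### A. Images, data and ε-compatibility

Let $U$ be the open unit disk. An *image* is a function $v$ of bounded variation on $\mathbb R^2$ that vanishes outside $U$. Its isotropic total variation is $TV(v)=|Dv|(\mathbb R^2)$; see [16]. Put $e_\theta=(\cos\theta,\sin\theta)$, and let $R_\theta v(y)$ be the integral of $v$ along the line $e_\theta\cdot x=y$.

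There are $m$ views, at the angles $\theta_i=i\pi/m$. The interval $[-1,1]$ is divided into detector cells $I_j$ of width $\Delta$. For a phantom $u$, the data and the residual are
$$
(Av)_{ij}=\Big(\frac{\pi}{m\Delta}\Big)^{1/2}\int_{I_j}R_{\theta_i}v(y)\,dy,\qquad b=Au+\sigma\xi,\qquad Res(v)=\|b-Av\|,
$$
where the components of $\xi$ are independent standard Gaussian variables. With this normalization, $\sigma^{-2}$ plays the role of the total dose. Write
$$
\omega=m^{-2}+\Delta,\qquad \Lambda=\log(1/\sigma).
$$
We let $\sigma\to0$ and assume throughout that, for some fixed $a>0$,
$$
m\ge\sigma^{-a},\qquad \Delta\le\sigma^{1/2}.\tag{1}
$$
"With high probability" means with probability tending to one.

As in [2], an image $v$ is *ε-compatible* if $Res(v)\le\varepsilon$. An *ε-reconstruction* is an ε-compatible image of least TV. For an ε-compatible $v$, let $g_\varepsilon(v)$ be the amount by which $TV(v)$ exceeds this least value. For $\lambda>0$, a *λ-minimizer* is an image that minimizes
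$$
\tfrac12Res(v)^2+\lambda\,TV(v).\tag{2}
$$
Both kinds of minimizers exist by compactness, the first provided that some image is ε-compatible.

### B. Phantoms and a figure of merit

The *background* $u_0$ is a fixed piecewise constant image. Its jump set $\Gamma\subset U$ is a nonempty finite union of disjoint $C^\infty$ simple closed curves.

Fix a closed disk $B_*\subset U\setminus\Gamma$, and let $B_\rho$ be the concentric open disk of radius $\rho$. The proofs provide a radius $r_0>0$, depending only on $u_0$ and $B_*$, with $B_{3r_0}\subset B_*$. Fix $0<r\le r_0$ and an image $f$ that vanishes on $B_{3r}\setminus B_r$ but not on $B_r$. The phantom is
$$
u=u_0+cf,\qquad 0<c\le1 .
$$
The *tumor* is the part of $cf$ in $B_r$. Other low-contrast details may lie outside $B_{3r}$. The contrast $c$, like $m$ and $\Delta$, is a deterministic function of $\sigma$.

The relative error with which an image $v$ shows the tumor is
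$$
Err(v)=\frac{\min_{\alpha\in\mathbb R}\|v-\alpha-cf\|_{L^1(B_{3r})}}{c\,\|f\|_{L^1(B_r)}} .
$$
A shift of the local gray level is not penalized. An image that is constant on $B_{3r}$ has $Err=1$.

We say that the tolerance $\varepsilon$ *erases* the tumor if every ε-compatible image $v$ satisfies
$$
Err(v)\ \ge\ 1-\frac{r\,g_\varepsilon(v)}{c\,\|f\|_{L^1(B_r)}}.\tag{3}
$$
In that case every ε-reconstruction has $Err\ge1$. Inequality (3) also covers the outputs of heuristics, such as superiorization, to the extent that they succeed in reducing TV.

### C. Tolerances that the phantom meets

**Theorem 1.** *If $c\le\sigma^{4/5}$, then with high probability every tolerance $\varepsilon\ge Res(u)$ erases the tumor.*

The theorem covers all these tolerances at once. It therefore applies to every rule for choosing $\varepsilon$ that keeps the phantom compatible, including a rule that knows $Res(u)$ exactly.

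### D. The amount of over-fitting

We measure over-fitting in units of the noise variance, by putting
$$
n(v)=\frac{Res(u)^2-Res(v)^2}{\sigma^2},\qquad \varepsilon_n^2=Res(u)^2-n\sigma^2 .
$$
For $0\le n\le\sigma^{-1/2}$ and $\omega\le\sigma$, Lemma 4 shows that $\varepsilon_n$-compatible images exist with high probability.

**Theorem 2.** *Let $n=n(\sigma)$ satisfy $0\le n\le\sigma^{-1/2}$, and put $\kappa=\min\{\sigma^{4/5},n^{-2}\}$.*

*(a) If $\omega\le\sigma$ and $c\le\kappa$, then with high probability every tolerance $\varepsilon\ge\varepsilon_n$ erases the tumor.*

*(b) If $\omega\le\sigma^2$ and $\kappa\Lambda^9\le c\le\sigma^{1/2}$, then the supremum of $Err$ over all $\varepsilon_n$-reconstructions tends to zero in probability.*

The case $n=0$ shows that the exponent $4/5$ in Theorem 1 is sharp. For smaller contrasts, the squared residual has to be lowered by about $c^{-1/2}$ noise variances.

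### E. Reaching the limit set by the data

The number $\varepsilon_n$ depends on the unknown phantom. The penalized formulation (2) needs only the noise level.

**Theorem 3.** *Let $\omega\le\sigma$, $L\ge1$ and $\lambda=L\sigma\le c$. With probability at least $1-C/L$, every λ-minimizer $v$ satisfies*
$$
Err(v)\le C\,(L\sigma/c)^{1/3},
$$
*where $C$ depends only on $u_0$, $B_*$, $r$ and $f$. If also $L\le\Lambda^{1/10}$ and $c\le\sigma^{1/2}$, then with high probability every such $v$ over-fits, with $n(v)>\sigma^{-1/2}$.*

If $c/\sigma\to\infty$, letting $L$ grow slowly gives $Err\to0$ in probability. This range is the best possible. Removing the tumor shifts the mean of the Gaussian vector $b/\sigma$ by a vector of norm $O(c/\sigma)$, by Lemma 1(b). If $c/\sigma$ stays bounded, no test for the tumor can have both error probabilities tending to zero.

## III. An Illustrative Example

### A. A head with one tumor

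Let $u_0$ consist of an elliptical brain inside an elliptical skull. Let $f$ be the indicator function of $B_r$, let $c=\sigma^{9/10}$, and let $\omega\le\sigma^2$.

The tolerance $Res(u)$ erases the tumor, and so does $\varepsilon_n$ for $n\le\sigma^{-9/20}$. Here (3) reads $Err(v)\ge1-2g_\varepsilon(v)/TV(cf)$. An algorithm can thus reproduce the tumor only if it misses the least TV by half of the tumor's own TV. The tumor is recovered when $\sigma^{-9/20}\Lambda^{9/2}\le n\le\sigma^{-1/2}$.

Now remove the background, so that $u=cf$, and return to $\varepsilon=Res(u)$. Let $v$ be an ε-reconstruction. In the notation of the Appendix, $TV(v-u)\lesssim c$ and $\|A(v-u)\|^2\le2\sigma Z(v-u)\lesssim\sigma Sc$. Lemma 1(a) and (4) then give $Err(v)\lesssim(\sigma S/c+\omega)^{1/3}$, which tends to zero in probability. Without the background, the customary tolerance recovers the tumor.

### B. Where the exponents come from

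The following account is heuristic and ignores logarithms.

Moving $K$ pieces of a smooth edge by about $\sigma K^{1/2}$ each, in the directions favored by the noise, lowers the squared residual by about $\sigma^2K$. Length increases only quadratically with slope, so the cost in TV is about $\sigma^2K^3$. At penalty weight $\lambda$ the best choice is $K\approx\lambda^{-1/2}$. The bias caused by the penalty raises the squared residual by about $\lambda^2$. Hence
$$
n\approx\lambda^{-1/2}-\lambda^2/\sigma^2 .
$$
The requirement $n=0$ forces $\lambda\approx\sigma^{4/5}$, while a large $n$ gives $\lambda\approx n^{-2}$. A small tumor survives only if its contrast exceeds the order of $\lambda$.

## IV. Discussion and Conclusions

Fitting noise along the skull leaves slack in the data constraint, and TV minimization uses that slack to flatten the rest of the image. Lowering the tolerance takes the slack away. By scaling, if the background is multiplied by $h$, the threshold at the customary tolerance becomes $h^{1/5}\sigma^{4/5}$, up to logarithms. In terms of dose, that tolerance needs at least the order $c^{-5/2}$ to show contrast $c$. With fine sampling, over-fitting needs only the order $c^{-2}$.

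The results have the following limits.

- They are asymptotic, and the constants, including $r_0$, are not explicit. They do not cover the loss of large structures that was also seen in [2].
- The recovery statements need finer sampling than Theorem 1, and a logarithmic gap remains in Theorem 2.
- The model has no pixels, no nonnegativity constraint and no errors other than Gaussian noise. The high-contrast edges must be smooth and disjoint.
- We make no claim about how close a particular superiorized algorithm comes to the least TV.

Within this model the suggestion of [2] is correct. There is a polynomially wide range of contrasts in which TV minimization shows a small tumor only at tolerances that exclude the true image.

## Appendix

We write $X\lesssim Y$ if $X\le CY$ for small $\sigma$, where $C$ depends only on $u_0,B_*,r,f,a$. We write $X\asymp Y$ if also $Y\lesssim X$. The norm of $H^s(\mathbb R^2)$ is $\|\cdot\|_s$, and $\langle Rv,Rw\rangle=\int_0^\pi\langle R_\theta v,R_\theta w\rangle\,d\theta$.

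We use the following standard facts [16,17].

- Images satisfy $\|v\|_{L^2}\le TV(v)/(2\sqrt\pi)$.
- The operator $N=R^*R$ is convolution with $1/|x|$, and its Fourier multiplier is $2\pi/|\zeta|$.
- For $v$ supported in $\overline U$, one has $\|Rv\|\asymp\|v\|_{-1/2}$.

Mollification at scale $t$ gives, for images,
$$
\|v\|_{L^1}\lesssim t\,TV(v)+t^{-s}\|v\|_{-s}\qquad(0<t\le1,\ \ s=\tfrac12\text{ or }3).\tag{4}
$$

### Sampling and noise

**Lemma 1.** *Let $v,w$ be images.*

*(a) $|\langle Av,Aw\rangle-\langle Rv,Rw\rangle|\lesssim\omega\,TV(v)\,TV(w)$.*

*(b) If $w$ vanishes outside a disk of radius $\rho$, then $\|Aw\|$ and $\|Rw\|$ are at most $(2\pi\rho)^{1/2}TV(w)$.*

*(c) For fixed $\eta\in C_c^\infty(\mathbb R^2)$ there is a vector $p$, with $\|p\|$ bounded in terms of $\eta$ alone, such that $|\int\eta w-\langle p,Aw\rangle|\le C_{\eta,a}\,\sigma\,TV(w)$ for all $w$.*

*Proof.* Let $\Pi$ denote averaging over detector cells, so that
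$$
\langle Av,Aw\rangle=\frac\pi m\sum_i\langle\Pi R_{\theta_i}v,\Pi R_{\theta_i}w\rangle .
$$
The derivative of $R_\theta v$ is the projection of the measure $e_\theta\cdot Dv$. Therefore
$$
\|R_\theta v\|_{L^\infty}\le TV(v),\qquad \|R_\theta v-\Pi R_\theta v\|_{L^1}\le\Delta\,TV(v).
$$
This proves (b). It also shows that omitting $\Pi$ changes $\langle Av,Aw\rangle$ by $O(\Delta)TV(v)TV(w)$.

Two integrations by parts give
$$
\langle R_\theta v,R_\theta w\rangle=-\tfrac12\iint|e_\theta\cdot(x-x')|\;(e_\theta\cdot Dv)(dx)\,(e_\theta\cdot Dw)(dx').
$$
This is a continuous $\pi$-periodic function of $\theta$. Its second derivative is a measure of mass $\lesssim TV(v)TV(w)$. The rectangle rule with $m$ nodes therefore has error $\lesssim m^{-2}TV(v)TV(w)$, which proves (a).

For (c), filtered backprojection gives $\eta(x)=\int_0^\pi q_\theta(e_\theta\cdot x)\,d\theta$, where $q$ is smooth and the integrand is $\pi$-periodic. The rectangle rule has error $O(m^{-k})$ for every $k$, uniformly on $U$. Define $p$ from the cell averages of $q_{\theta_i}$, so that $\langle p,Aw\rangle=\frac\pi m\sum_i\langle\Pi q_{\theta_i},R_{\theta_i}w\rangle$. The remaining error in each view is
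$$
\langle q_\theta-\Pi q_\theta,\,R_\theta w-\Pi R_\theta w\rangle=O(\Delta^2)\,TV(w).
$$
Now apply (1). □

Put $Z(w)=\langle\xi,Aw\rangle$ and $S=\sup_{w\ne0}|Z(w)|/TV(w)$.

**Lemma 2.** *The expectation of $S$ is bounded by an absolute constant. The same holds if $\xi$ is replaced by its orthogonal projection onto a fixed subspace.*

*Proof.* Subdivide $[-1,1]^2$ dyadically. Let $w_Q$ be the mean of $w$ on a square $Q$, and let $\hat Q$ be the parent of $Q$. On $U$, the function $w$ is the $L^1$-convergent sum of its overall mean and the terms $(w_Q-w_{\hat Q})1_{Q\cap U}$.

By the Poincaré inequality, the absolute values of the coefficients of generation $j$ sum to $O(2^j)TV(w)$. By Lemma 1(b), each of the $4^j$ Gaussian variables $Z(1_{Q\cap U})$ has standard deviation $O(2^{-3j/2})$. Their largest absolute value thus has expectation $O((j+1)^{1/2}2^{-3j/2})$. Summing over $j$ proves the claim. Projecting $\xi$ does not increase the variances. □

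In particular, $S\le\Lambda^{1/10}$ with high probability. We include this event in all high-probability statements below.

### Optimality and a criterion for erasure

For a λ-minimizer $v$, put $w=v-u$, $E=\|Aw\|$ and
$$
\mathcal L(\varphi)=\langle b-Av,A\varphi\rangle=\sigma Z(\varphi)-\langle Aw,A\varphi\rangle .
$$
The optimality condition is
$$
\lambda\,[TV(v)-TV(v-\varphi)]\le\mathcal L(\varphi)\quad\text{for all images }\varphi.\tag{5}
$$
It implies $|\mathcal L(\varphi)|\le\lambda TV(\varphi)$ and $\mathcal L(v)=\lambda TV(v)$. Taking $\varphi=w$, and expanding the definition of $n(v)$, gives
$$
E^2+\lambda[TV(v)-TV(u)]\le\sigma Z(w),\qquad \sigma^2n(v)=2\sigma Z(w)-E^2 .\tag{6}
$$
In particular, $TV(v)\le3TV(u)$ if $\lambda\ge2\sigma S$.

Suppose that $Res(0)>\varepsilon$ and that some image has residual less than $\varepsilon$. By the Lagrange multiplier theorem there is then a $\lambda>0$ such that every ε-reconstruction is a λ-minimizer with residual exactly $\varepsilon$. We call $\lambda$ a *weight* for $\varepsilon$.

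**Lemma 3.** *The tolerance $\varepsilon$ erases the tumor if $Res(0)\le\varepsilon$. It also does so if it has a weight $\lambda$ and some ε-reconstruction satisfies*
$$
|\mathcal L(\varphi)|\le\tfrac12\lambda\,TV(\varphi)\quad\text{for all images }\varphi\text{ vanishing outside }B_{3r}.\tag{7}
$$

*Proof.* Let $v'$ be ε-compatible, put $g=g_\varepsilon(v')$, and let $\varphi$ vanish outside $B_{3r}$. We claim that
$$
TV(v')-TV(v'-\varphi)\le g+\tfrac12TV(\varphi).
$$
In the first case this holds because $g=TV(v')$. In the second case, let $v$ be the given reconstruction. The inequality $Res(v')\le Res(v)$ implies $\mathcal L(v')\ge\mathcal L(v)=\lambda TV(v)$. Hence
$$
\lambda TV(v'-\varphi)\ge\mathcal L(v'-\varphi)\ge\lambda TV(v)-\tfrac12\lambda TV(\varphi),
$$
which is the claim.

Fix $\alpha\in\mathbb R$ and take $\varphi=(v'-\alpha)1_{B_\rho}$ with $r<\rho<3r$. Put $I=|Dv'|(B_\rho)$ and $T=\int_{\partial B_\rho}|v'-\alpha|$. For almost every $\rho$ the claim reads $I-T\le g+\frac12(I+T)$. So $TV(\varphi)=I+T\le4T+2g$, and
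$$
\int_{B_r}|v'-\alpha|\le\sqrt\pi\,r\,\|\varphi\|_{L^2}\le2rT+rg .
$$
Averaging over $\rho$ gives
$$
\int_{B_r}|v'-\alpha|\le\int_{B_{3r}\setminus B_r}|v'-\alpha|+rg .
$$
Since $f$ vanishes on the annulus, the triangle inequality on $B_r$ yields (3). □

We also need a description of TV near the background. Let $\nu$ be the unit normal of $\Gamma$ pointing toward the larger value of $u_0$. Use normal coordinates $x(s)+t\nu(s)$, with $s$ the arc length, on a sufficiently thin collar $|t|<t_0$ inside $U$.

Let $z$ be $\nu(s)$ multiplied by a smooth function of $t$ that has values in $[0,1]$, equals 1 at $t=0$ and has compact support in $(-t_0,t_0)$. Put
$$
G(v)=TV(v)-\int z\cdot Dv .
$$
This is a Bregman distance, as in [4]. We have $G\ge0$ and $G(u_0)=0$, so $G(u)\lesssim c$. Lemma 1(c) with $\eta=-\operatorname{div}z$ gives, whenever $TV(v)\le3TV(u)$,
$$
TV(v)-TV(u)\ge G(v)-\|p\|\,\|A(v-u)\|-C(c+\sigma).\tag{8}
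$$

### Edges absorb noise

**Lemma 4.** *Let $\sigma\le\kappa\le\sigma^{4/5}$, and assume that $\kappa=\sigma^{4/5}$ or that $\omega\le\sigma$. Put $K=\lceil\kappa^{-1/2}\Lambda^{2/5}\rceil$. With high probability there is an image $u'$ with*
$$
n(u')\gtrsim K,\qquad TV(u')-TV(u)\lesssim\sigma^2K^3/\Lambda+\sigma K^{1/2}+c .
$$

*Proof.* Choose an arc of $\Gamma$ lying in the interior of a larger arc that has curvature bounded away from zero and turns by less than $\pi/2$. Divide the smaller arc into $K$ pieces $(s_j,s_j+\ell)$, so that $\ell\asymp1/K$. Put $\delta=\beta\sigma(K/\Lambda)^{1/2}$, with a constant $\beta\in(0,1)$ to be chosen. The assumptions imply $\ell+\delta K+\Delta K\lesssim\sigma^{1/20}$.

Let $h>0$ be the jump of $u_0$ across the arc. Let $w_j$ be $-h$ times the indicator function of
$$
\{\,s_j<s<s_j+\ell,\quad 0<t<\delta\sin^2(\pi(s-s_j)/\ell)\,\}.
$$
Adding any partial sum $w_J=\sum_{j\in J}w_j$ to $u_0$ displaces the edge by at most $\delta$, with slope $O(\delta K)$. Hence
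$$
TV(u+w_J)-TV(u)\lesssim\delta+\delta^2K^2+c ,
$$
which is within the required bound.

Let $\alpha_i\in[0,\pi/2]$ be the angle between the rays of view $i$ and the tangent at $s_j$. The function $\Pi R_{\theta_i}w_j$ has an integral of magnitude $\asymp\delta\ell$, and its support has length $\lesssim\ell(\alpha_i+\sigma^{1/20})$. By the Cauchy–Schwarz inequality and (1),
$$
\|Aw_j\|^2\gtrsim\frac{\delta^2\ell}{m}\sum_i\frac1{\alpha_i+\sigma^{1/20}}\gtrsim\delta^2\ell\Lambda .
$$

Next we bound $\|Aw_J\|$ by projecting the whole band $0<t<\delta$ over the arc. Fix a view. If no ray is tangent to the larger arc, each parallel arc projects with bounded density. Otherwise the parallel arc at height $t$ projects with density $\lesssim|y-y_0\mp t|^{-1/2}$, where $y_0$ marks the tangent ray. Integrating in $t$ gives, in both cases and for some $y_0\in[-1,1]$,
$$
|R_\theta w_J(y)|\lesssim\delta\,(|y-y_0|+\delta)^{-1/2}.
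$$
Consequently $\|Aw_J\|^2\lesssim\delta^2\Lambda$ for every $J$.

The variable $\max_JZ(w_J)=\sum_j\max\{Z(w_j),0\}$ therefore has mean $\gtrsim\delta(K\Lambda)^{1/2}$. As a function of $\xi$ it has Lipschitz constant $\lesssim\delta\Lambda^{1/2}$. By Gaussian concentration it exceeds half its mean with probability at least $1-e^{-K/C}$. On this event, take $u'=u+w_J$ for the maximizing $J$. Then
$$
\sigma^2n(u')=2\sigma Z(w_J)-\|Aw_J\|^2\ge(\beta/C-C\beta^2)\,\sigma^2K ,
$$
with $C$ independent of $\beta$. A small $\beta$ completes the proof. □

**Lemma 5.** *Under the assumptions of Lemma 4, let $c\le\sigma^2\kappa^{-3/2}$. With high probability, every $\lambda>0$ that has a λ-minimizer $v$ with $n(v)\le\kappa^{-1/2}$ satisfies $\lambda\gtrsim\kappa\Lambda^{1/5}$.*

*Proof.* Put $d=TV(u)-TV(v)$. By (6),
$$
E^2\le2\lambda d+\sigma^2n(v).\tag{9}
$$
If $d>0$, then (8) gives $\lambda d\le E^2/4+C\lambda(\lambda+c+\sigma)$. Together with (9), this yields
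$$
\lambda d\le\tfrac12\sigma^2\kappa^{-1/2}+C\lambda(\lambda+c+\sigma).
$$
The last inequality also holds when $d\le0$.

Comparing the values of (2) at $v$ and at the image $u'$ of Lemma 4 gives
$$
\tfrac12\sigma^2\,[n(u')-n(v)]\le\lambda d+\lambda\,[TV(u')-TV(u)] .
$$
Since $\kappa^{-1/2}=o(K)$, it follows that
$$
\sigma^2K\lesssim\lambda\,\big(\lambda+\sigma^2K^3/\Lambda+\sigma K^{1/2}+c\big).
$$
Hence $\lambda\gtrsim\min\{\sigma K^{1/2},\ \Lambda/K^2,\ \sigma^2K/c\}$. Each of the three terms is $\gtrsim\kappa\Lambda^{1/5}$. □

**Proof of Theorem 1.** Apply Lemmas 4 and 5 with $\kappa=\sigma^{4/5}$, and let $\varepsilon\ge Res(u)$. By Lemma 3 we may assume that $Res(0)>\varepsilon$. Since $Res(u')<\varepsilon$, there is a weight $\lambda$ for $\varepsilon$.

An ε-reconstruction has $n(v)\le0$. So $\lambda\gtrsim\sigma^{4/5}\Lambda^{1/5}$, and $c+\sigma+\sigma S=o(\lambda)$. By (8) and (9),
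$$
E^2\le2\lambda\|p\|E+C\lambda(c+\sigma).
$$
Thus $E\le(2\|p\|+1)\lambda$ for small $\sigma$. For $\varphi$ vanishing outside $B_{3r}$, Lemma 1(b) gives
$$
|\mathcal L(\varphi)|\le\big[\sigma S+(6\pi r)^{1/2}(2\|p\|+1)\lambda\big]\,TV(\varphi).
$$
The bound on $\|p\|$ depends only on $u_0$. So (7) holds if $r_0$ is small enough. □

### A local error estimate

For the small weights in Theorem 3, the global error $E$ is too coarse a measure. We need an estimate away from $\Gamma$. Its proof follows the pattern of interior estimates for Galerkin methods [18].

**Lemma 6.** *Put $V=c\,TV(f)$. There is a constant $C_1$, and a constant $C_2$ depending only on $\Gamma$ and $B_*$, such that the following hold for every λ-minimizer with $\lambda\ge C_1(\sigma S+\omega)$.*

*(a) $\|w\|_{L^1(B_*)}\le C_2\,\lambda^{1/3}(\lambda+V)^{2/3}$.*

*(b) If $V\le\lambda$, then $|\mathcal L(\varphi)|\le(\frac14+C_2r^{1/2})\,\lambda\,TV(\varphi)$ for all images $\varphi$ vanishing outside $B_{3r}$.*

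*Proof.* For $C_1\ge2$ we have $TV(w)\le4TV(u)\lesssim1$. For $C_1$ large, Lemma 1(a) therefore gives
$$
|\mathcal L(\varphi)+\langle Rw,R\varphi\rangle|\le\tfrac14\lambda\,TV(\varphi),\qquad|\langle Rw,R\varphi\rangle|\le2\lambda\,TV(\varphi).\tag{10}
$$
In the rest of this proof, constants depend only on $\Gamma$ and $B_*$.

By smoothing functions of the distance to $\Gamma$, choose cutoffs $0\le\chi_k\le1$, for $k\ge0$, with these properties:

- $1-\chi_k\in C_c^\infty(U)$, and all $\chi_k$ vanish on one neighborhood of $\Gamma$;
- $\chi_0=1$ on a neighborhood of $B_*$;
- $\chi_{k+1}=1$ within a distance $\gtrsim2^{-k}$ of the support of $\chi_k$;
- the derivatives of $\chi_k$ of order $j$ are $O(2^{jk})$.

Put
$$
W=\|w\|_{-3},\qquad Y_k=\lambda\,TV(\chi_k^2w)+\|\chi_kw\|_{-1/2}^2 .
$$

*Step 1: the weak norm.* We show that, for every $\gamma>0$, the second inequality of (10) implies
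$$
W\le\gamma\,\|\chi_0w\|_{-1/2}+C_\gamma\lambda .\tag{11}
$$

Let $\rho=1-\chi_0$, and choose $\rho_1\in C_c^\infty(U)$ equal to 1 near the support of $\rho$. For a test function $g$, put $\psi=(2\pi)^{-1}|\nabla|(\rho g)$, where $|\nabla|$ is the operator with multiplier $|\zeta|$. Then $N\psi=\rho g$, so
$$
\langle\rho w,g\rangle=\langle w,N(\rho_1\psi)\rangle+\langle w,N((1-\rho_1)\psi)\rangle .\tag{12}
$$
By (10), the first term is $O(\lambda\|g\|_{H^2})$. Off the diagonal, the kernel of $|\nabla|$ is a multiple of $|x-x'|^{-3}$. So $(1-\rho_1)\psi$ and each of its derivatives are $O(\|g\|_{L^2}(1+|x|)^{-3})$, and the second term is $O(W\|g\|_{L^2})$. Hence $\|\rho w\|_{-2}\lesssim\lambda+W$.

Suppose that (11) fails for some $\gamma$. Then there are images $w_i$ that satisfy the second inequality of (10) with $\lambda_i\to0$, and that have $\|w_i\|_{-3}=1$ and $\|\chi_0w_i\|_{-1/2}\le1/\gamma$. They are bounded in $H^{-2}$ and supported in $\overline U$. A subsequence therefore converges in $H^{-3}$ to some $w_\infty\ne0$.

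The limit satisfies $\chi_0w_\infty\in H^{-1/2}$, and $\langle w_\infty,N\varphi\rangle=0$ for all $\varphi\in C_c^\infty(U)$. By (12), $\rho w_\infty\in L^2$. Thus $w_\infty\in H^{-1/2}$. By dilation and mollification, $w_\infty$ is a limit in $H^{-1/2}$ of functions in $C_c^\infty(U)$. It follows that $\|Rw_\infty\|=0$, a contradiction. This proves (11).

*Step 2: localization.* Let $\chi=\chi_k$. We have $v-\chi^2w=(1-\chi^2)v+\chi^2u$ and $\int\chi^2|Du|\le V$. The product rule gives
$$
TV(v)-TV(v-\chi^2w)\ge TV(\chi^2w)-2V-2\int|\nabla\chi^2|\,|w| .
$$
Using $\varphi=\chi^2w$ in (5) and (10), we obtain
$$
\tfrac34\lambda\,TV(\chi^2w)+\|R(\chi w)\|^2\le2\lambda V+C2^k\lambda\,\|\chi_{k+1}^2w\|_{L^1}+|F(w,w)|,\tag{13}
$$
where
$$
F(g,g')=\tfrac12\iint\frac{(\chi(x)-\chi(x'))^2}{|x-x'|}\,g(x)\,g'(x')\,dx\,dx' .
$$
Here we used the identity $F(w,w)=\langle Nw,\chi^2w\rangle-\langle N(\chi w),\chi w\rangle$.

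In what follows, $P\ge2$ is a constant that may be enlarged finitely many times. Split $w=w_1+w_2$ with $w_1=\chi_{k+1}w$. Then $F(w_2,w_2)=0$. As a quadratic form in $w$, the expression $F(w_1,w_2)$ has the smooth kernel
$$
\frac{\chi(x)^2\,(1-\chi_{k+1}(x'))}{2|x-x'|}.
$$
Hence $|F(w_1,w_2)|\lesssim P^kW^2$.

The remaining term is $F(w_1,w_1)=\langle[\chi,N]w_1,\chi w_1\rangle$. Since $w_1$ is supported in $\overline U$, we may cut off the kernel of $N$ smoothly beyond distance 2. Write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. The new multiplier $\hat N$ satisfies $|\hat N|\lesssim\langle\zeta\rangle^{-1}$ and $|\nabla\hat N|\lesssim\langle\zeta\rangle^{-2}$, and hence
$$
|\hat N(\zeta)-\hat N(\zeta')|\lesssim\langle\zeta-\zeta'\rangle^2\langle\zeta\rangle^{-1}\langle\zeta'\rangle^{-1}.
$$
By Young's inequality, the commutator maps $H^{-1}$ to $H^1$ with norm $\lesssim P^k$. So, for $0<t\le1$,
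$$
|F(w_1,w_1)|\lesssim P^k\|w_1\|_{-1}^2\le P^k\big(t\,\|w_1\|_{-1/2}^2+t^{-4}\|w_1\|_{-3}^2\big).
$$

Apply (4) with $s=3$ to the $L^1$ term in (13). In that estimate and in the last one, take $t$ to be a small multiple of $\gamma P^{-k}$, where $0<\gamma<1$. After enlarging $P$, independently of $\gamma$, we arrive at
$$
Y_k\le\gamma\,Y_{k+1}+C_\gamma P^k\,(\lambda V+\lambda W+W^2).
$$
For fixed $w$ and $\lambda$ we have $Y_k=O(2^k)$. Choosing $\gamma=1/(2P)$ and iterating therefore gives $Y_0\lesssim\lambda V+\lambda^2+W^2$. Combining this with (11), for a sufficiently small constant there, yields
$$
Y_0+W^2\lesssim\lambda(\lambda+V).\tag{14}
$$

*Step 3: conclusions.* Apply (4) to $\chi_0^2w$, with $s=1/2$ and $t=(\lambda/(\lambda+V))^{1/3}$. With (14), this proves (a).

The support of $1-\chi_0$ is disjoint from $B_*$, so $|N((1-\chi_0)w)|\lesssim W$ on $B_*$. If $V\le\lambda$ and $\varphi$ vanishes outside $B_{3r}$, then (14) and Lemma 1(b) give
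$$
|\langle Rw,R\varphi\rangle|\lesssim\|\chi_0w\|_{-1/2}\,\|R\varphi\|+W\,\|\varphi\|_{L^1}\lesssim\lambda\,r^{1/2}\,TV(\varphi).
$$
With (10), this proves (b). □

We decrease $r_0$, if necessary, so that $C_2r_0^{1/2}\le1/4$. Since $u_0$ is constant on $B_*$, Lemma 6(a) implies
$$
Err(v)\lesssim(\lambda/c)^{1/3}\qquad\text{if } C_1(\sigma S+\omega)\le\lambda\le c.\tag{15}
$$

**Proof of Theorem 2(a).** We have $\sigma\le\kappa\le\sigma^{4/5}$, $n\le\kappa^{-1/2}$ and $c\le\kappa\le\sigma^2\kappa^{-3/2}$. By Lemmas 4 and 5, with high probability every $\varepsilon$ with $\varepsilon_n\le\varepsilon<Res(0)$ has a weight $\lambda\gtrsim\kappa\Lambda^{1/5}$. For small $\sigma$, this weight exceeds both $V$ and $C_1(\sigma S+\omega)$. Lemma 6(b) gives (7), and Lemma 3 completes the proof. □

**Proof of Theorem 3.** By Lemma 2 and Markov's inequality, $C_1(S+1)\le L$ with probability at least $1-C/L$. On this event (15) gives the first assertion. The second follows from Lemma 5 with $\kappa=\sigma$, because $L\sigma=o(\sigma\Lambda^{1/5})$. □

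### An upper bound on the absorbed noise

**Lemma 7.** *Let $\omega\le\sigma^2$, let $\mu=\mu(\sigma)$ satisfy $\sigma\Lambda^2\le\mu\le\sigma^{1/2}$, and fix $\gamma>0$. With high probability, every image $v$ with $TV(v)\le3TV(u)$ satisfies*
$$
\sigma\,|Z(v-u_0)|\le\gamma\,\big(\|A(v-u_0)\|^2+\mu\,G(v)+\mu^2\big)+C_\gamma\,\sigma^2\Lambda^4\mu^{-1/2}.
$$

*Proof.* Write $w_0=v-u_0$, $E_0=\|Aw_0\|$ and $G=G(v)$. Put
$$
\ell=\mu^{1/2},\qquad\delta=\sigma\mu^{-1/4}+\mu .
$$
For small $\sigma$ we have $\max\{\sigma,\ell^2\}\le\delta\le\ell$ and $\delta/\ell\ge\sigma^{2/5}$.

*Step 1: a partition.* Choose $T_0\asymp\delta$ such that $t_0/T_0$ is a power of 2. Divide the collar into the central layer $|t|<T_0$ and the layers $T/2<|t|<T$, for $T=2T_0,4T_0,\dots,t_0$. Assign the value $T=T_0$ to the central layer.

Cut each layer into coordinate rectangles of length $l_T\asymp\max\{\ell,T\}$. These rectangles, together with the finitely many components of $U$ outside the closed collar, are the *cells*. There are $O(\Lambda/\ell)$ of them.

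Let $\xi'$ be the projection of $\xi$ onto the orthogonal complement of the vectors $A1_Q$, where $Q$ runs over the cells. Put $Z'(\varphi)=\langle\xi',A\varphi\rangle$. Then $Z'(1_Q)=0$ for every cell. With high probability $\|\xi-\xi'\|^2\le\Lambda^2/\ell$, so that
$$
|Z(w_0)-Z'(w_0)|\le\Lambda\,\ell^{-1/2}E_0 .
$$

*Step 2: noise within a cell.* Subdivide each rectangular cell $Q$ dyadically. Since $l_T^2\lesssim T$, a piece $Q'$ of generation $j$ lies in a straight rectangle with sides $O(2^{-j}l_T)$ and $O(2^{-j}T)$. The squared $L^2$ norm of a projection of a rectangle is at most its area times its longest chord in the direction of the rays. With $\alpha_i$ the angle between the rays and the first side, this gives
$$
\|A1_{Q'}\|^2\lesssim\frac{2^{-3j}\,l_T\,T^2}{m}\sum_i\frac1{\alpha_i+T/l_T}\lesssim2^{-3j}\,l_T\,T^2\Lambda .
$$
The last step uses $T/l_T\gtrsim\sigma^{2/5}\ge1/m$.

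There are $O(4^j/\sigma)$ pieces of generation $j$ in all. By a union bound, with high probability all pieces of all generations satisfy $|Z'(1_{Q'})|\lesssim(\Lambda+j)^{1/2}\|A1_{Q'}\|$.

Expand $w_01_Q$ as in Lemma 2, taking means with respect to $ds\,dt$. The constant term contributes nothing to $Z'$. By the Poincaré inequality on rectangles, the absolute values of the coefficients of generation $j$ sum to at most
$$
C\,2^j\big(|D_sw_0|(Q)/T+|D_tw_0|(Q)/l_T\big).
$$
Summing over $j$ gives
$$
|Z'(w_01_Q)|\lesssim\Lambda\,\Big[\ell^{1/2}\,|D_sw_0|(Q)+\min\{T\ell^{-1/2},T^{1/2}\}\,|Dw_0|(Q)\Big].\tag{16}
$$

On a cell $Q$ outside the collar, $z=0$ and $u_0$ is constant. Subtract the mean of $w_0$ on $Q$, and use Lemma 2 with the Poincaré and trace inequalities. With high probability this gives $|Z'(w_01_Q)|\lesssim\Lambda|Dv|(Q)\le\Lambda G$.

*Step 3: variation within the layers.* Let $\nu_v$ be the unit direction of the measure $Dv$. In the collar, the square of its tangential component is at most $2(1-z\cdot\nu_v)$. Since $D_su_0=0$, the Cauchy–Schwarz inequality shows that the total mass of $|D_sw_0|$ in the collar is $\lesssim G^{1/2}$. On the central layer we use only $TV(w_0)\lesssim1$.

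For any other layer, choose a smooth function $0\le\rho\le1$ of $t/T$ that equals 1 on the layer and vanishes unless $1/4<|t|/T<2$. The measure $|Dv|-z\cdot Dv$ is nonnegative with mass $G$, and $\rho\,Du_0=0$. Therefore
$$
|Dw_0|(\text{layer})\le G+\int\rho\,z\cdot Dv=G-\int w_0\operatorname{div}(\rho z).
$$
The function $\operatorname{div}(\rho z)$ has $L^2$ norm $O(T^{-1/2})$ and $H^1$ norm $O(T^{-3/2})$, hence $H^{1/2}$ norm $O(1/T)$. By Lemma 1(a) and $\omega\le\sigma^2$, we have $\|w_0\|_{-1/2}\lesssim E_0+\sigma$. Thus
$$
|Dw_0|(\text{layer})\lesssim G+(E_0+\sigma)/T .
$$

*Step 4: summation.* Sum (16) over the cells of the $O(\Lambda)$ layers, and add the other contributions. The result is
$$
|Z(w_0)|\lesssim\Lambda^2\ell^{-1/2}(E_0+\delta)+\Lambda\,\ell^{1/2}G^{1/2}+\Lambda\,G .
$$
Multiply by $\sigma$ and apply the weighted arithmetic–geometric mean inequality to the first two terms. The lemma follows from $\delta^2\le2\sigma^2/\ell+2\mu^2$, $\ell/\mu=1/\ell$ and $\sigma\Lambda=o(\mu)$. □

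**Proof of Theorem 2(b).** Fix $\beta\in(0,1)$ and put $\mu=\beta c$. Since $c\ge\sigma\Lambda^9$, Lemma 7 applies. Let $v'$ be a μ-minimizer, and put $w=v'-u$ and $E=\|Aw\|$. We have $TV(v')\le3TV(u)$, so (6) and (8) give
$$
E^2+\mu\,G(v')\le2\sigma Z(w)+Cc^2 .
$$

Now $v'-u_0=w+cf$, with $\|A(cf)\|\lesssim c$ and $\sigma|Z(cf)|=o(c^2)$. Inserting the last display into Lemma 7 shows that, for every sufficiently small fixed $\gamma$,
$$
\sigma Z(w)\le C\gamma\,c^2+C_{\gamma,\beta}\,\sigma^2\Lambda^4c^{-1/2}.
$$

We also have $E\gtrsim\mu$. If $v'\ne0$, this follows from $\mu\,TV(v')=\mathcal L(v')\le(\sigma S+CE)\,TV(v')$. If $v'=0$, then $E=\|Au\|\gtrsim1$.

Choose $\gamma$ small compared with $\beta^2$. The identity in (6) then gives
$$
n(v')\le C_\beta\,\Lambda^4c^{-1/2}-\frac{\beta^2c^2}{C\sigma^2}.
$$
If $\kappa=\sigma^{4/5}$, then $c\ge\sigma^{4/5}\Lambda^9$, and the right side is negative for small $\sigma$. If $\kappa=n^{-2}$, the right side is at most $C_\beta\Lambda^{-1/2}n$. In both cases $n(v')<n$, that is, $Res(v')>\varepsilon_n$.

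With high probability $Res(0)^2-Res(u)^2=\|Au\|^2+2\sigma Z(u)>0$. By Lemmas 4 and 5, applied with $\sigma$ in place of $\kappa$, the tolerance $\varepsilon_n$ therefore has a weight $\lambda\gtrsim\sigma\Lambda^{1/5}$. For small $\sigma$ this exceeds $C_1(\sigma S+\omega)$.

The residual of a minimizer of (2) is nondecreasing in the weight, as one sees by comparing the two optimality inequalities for two weights. Hence $\lambda\le\mu=\beta c$. By (15), with high probability every $\varepsilon_n$-reconstruction has $Err\le C\beta^{1/3}$, where $C$ does not depend on $\beta$. Since $\beta$ is arbitrary, the proof is complete. □
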